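# Decentralized Matrix Sensing with Noise: Tight Round Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds a network needs to find the range of a well-conditioned, rank-$r^\star$, positive semidefinite $d\times d$ matrix from Gaussian measurements at a fixed signal-to-noise ratio. Each agent holds at most a small multiple of $d$ measurements and may send $b$ bits in total, with $dr^\star\log^2d\lesssim b\le d^2/\log d$. The graph, the placement of the data and the protocol are otherwise arbitrary. Up to constant factors in the number of rounds and in the sample size, the answer is an explicit function of the number of measurements in each ball of the graph. With equal local sample sizes and a total of order $dr^\star$, it equals the diameter times $\log(d^2/b)$ on every connected vertex-transitive graph. The lower bound holds even when the total traffic far exceeds $d^2$ bits. It follows from a linear delay inequality that governs the growth of information in every protocol.

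## 1 Introduction

We study the recovery of a low-rank matrix $Z^\star\succeq0$ by $m$ agents that communicate over a graph. Agent $i$ holds $n_i$ pairs $(A_{ik},y_{ik})$, where

$$y_{ik}=\langle A_{ik},Z^\star\rangle+\zeta_{ik},\qquad k=1,\dots,n_i,\tag{1}$$

and $\zeta_{ik}$ is noise. No agent has enough data to estimate $Z^\star$ alone, and none can afford to send a $d\times d$ matrix.

For noiseless data, Maros and Scutari [1] proved that decentralized gradient descent from a small random initialization recovers $Z^\star$ while exchanging only $d\times r$ factors. Their analysis begins with a spectral phase, in which the iterates align with the range of $Z^\star$ over logarithmically many iterations. It also requires a gossip matrix whose contraction factor is polynomially small in $m$. On a sparse graph each iteration therefore takes many rounds, and the two costs multiply.

This raises a question about the problem itself. *If agents may compute anything and encode their messages in any way, how long does alignment take on a given network?*

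### 1.1 Main contributions

We answer this question for Gaussian measurements with noise, under Assumption 1 below.

- **Round complexity on every network.** Theorem 1 gives matching upper and lower bounds for each graph, data placement and target agent. Up to constants in time and sample size, it is optimal to choose one ball of the graph and run power iterations inside it.
- **A delay inequality for arbitrary protocols.** Theorem 2 shows, for rank one, that an agent contributes at most a multiple of $n_i/d$ times the sum of $1+b/d$ and the information that can have reached it. The factor $n_i/d$ lets us sum over any number of agents without restricting their total traffic.
- **The two costs must multiply.** With equal local sample sizes and order $dr^\star$ measurements in total, a bounded-degree expander needs order $\log m\cdot\log(d^2/b)$ rounds (Corollary 1). Without a bit budget, order $\log m$ rounds suffice.

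### 1.2 Related works

**Algorithms.** The analysis in [1] builds on the centralized theory of Stöger and Soltanolkotabi [2]. Our upper bound uses randomized subspace iteration [16], for which decentralized versions go back to Kempe and McSherry [17]. The main work here is the lower bound.

**Restricted algorithm classes.** The multi-round lower bounds of [3, 4] restrict the directions that agents can generate. Simchowitz, El Alaoui and Recht [5] prove logarithmic bounds for matrix–vector queries to a spiked matrix. Kacham and Woodruff [6] show that matrix recovery from $k$ adaptive noisy linear measurements per round needs $\Omega(\log(d^2/k)/\log\log d)$ rounds. These models do not allow arbitrary functions of the local data. We share with [5, 6] the strategy of bounding the growth of information step by step.

**Bit constraints.** The bounds of [7, 8] cover interactive protocols but do not count rounds. Acharya et al. [9] separate interactive from noninteractive sparse estimation. For streaming regression, see [10] and the recent preprint [11], whose information bound also charges $b/d$ for a $b$-bit message.

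**Techniques.** We decompose Fisher information over agents as Barnes, Han and Özgür do [7]. Lemma 2 adapts the heat-flow proof of entropy subadditivity in [12, 13]. The greedy construction in Proposition 1 is inspired by density-restoring arguments [14]. Conditioning on the sender's input is familiar from pointer chasing [15].

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $P_V$ is the orthogonal projector onto $V$. We write $I$ for mutual information when it has arguments, and for the identity otherwise. A *standard Gaussian symmetric matrix* $A$ satisfies $\langle A,Z\rangle\sim\mathcal N(0,\|Z\|_F^2)$ for every symmetric $Z$. Unless stated otherwise, $c,C$ are positive absolute constants that may change between lines, and $d$ is sufficiently large.

The graph is finite and undirected. Let $\mathcal B(v,\ell)$ be its ball of radius $\ell$ around $v$, and set

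$$N(v,\ell)=\sum_{i\in\mathcal B(v,\ell)}n_i,\qquad N=\sum_in_i,\qquad L=\log(d^2/b).$$

**Assumption 1.** Fix $\sigma>0$ and $\kappa\ge1$. The matrix $Z^\star\succeq0$ has rank $r^\star$, with nonzero eigenvalues in $[1,\kappa]$. The $A_{ik}$ are standard Gaussian symmetric matrices, $\zeta_{ik}\sim\mathcal N(0,\sigma^2r^\star)$, and all are independent.

Since $\|Z^\star\|_F^2\asymp r^\star$, this fixes the signal-to-noise ratio of a measurement.

**Definition 1 (protocols).** In round $t$, agent $i$ broadcasts to its neighbors a bit string $M_{i,t}$ of prescribed length, possibly zero. The string is any function of its data, shared randomness, and the strings it received earlier. Each agent sends at most $b$ bits over the whole execution. The graph and all model parameters are known.

Let $P^\star$ project onto the range of $Z^\star$. For an agent $o$, let $T_o^\star$ be the least number of rounds after which some protocol lets $o$ output $\widehat P$ with $\|\widehat P-P^\star\|\le1/4$, with probability at least $2/3$ for every admissible $Z^\star$.

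**Definition 2 (alignment time).** For $\theta>0$, let

$$\tau_o(\theta)=\min\left\{\operatorname{dist}(o,v)+\ell\left(1+\frac{L}{\log\frac{N(v,\ell)}{\theta dr^\star}}\right)\right\}.$$

The minimum is over agents $v$ and integers $\ell\ge1$ with $N(v,\ell)\ge e\theta dr^\star$. An empty minimum is $+\infty$.

## 3 Main results

**Theorem 1.** *Under Assumption 1, there are constants $\theta_-=c\min\{1,\sigma^2\}$, $\theta_+=\theta_+(\sigma,\kappa)$ and $d_0(\sigma,\kappa)$ with the following property. Suppose that $d\ge d_0$, that $n_i\le\theta_-d$ for all $i$, and that*

$$\theta_+\,dr^\star\log^2d\le b\le d^2/\log d .$$

*Then, for every graph and every agent $o$,*

$$\tfrac1{10}\,\tau_o(\theta_-)\le T_o^\star\le8\,\tau_o(\theta_+).$$

Changing $\theta$ by a constant factor is the same as rescaling all sample sizes by that factor. On standard topologies the two sides have the same order.

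**Corollary 1.** *In the setting of Theorem 1, suppose that the graph is connected, that $n_i=n$ for all $i$, and that $N\ge e\theta_+dr^\star$. Put $m_0=dr^\star/n$. Then $T_o^\star$ has the following order. The constants depend only on $\sigma,\kappa$ and the fixed parameters of each row.*

| Network | Order of $T_o^\star$ |
|---|---|
| Complete graph or star | $1+L/\log(m/m_0)$ |
| $q$-dimensional torus with equal sides, $q$ fixed | $m_0^{1/q}\,L$ |
| Bounded-degree expander | $\log m_0+L+L\log m_0/\log(m/m_0)$ |
| Vertex-transitive graph with $N\le Kdr^\star$, $K$ fixed | $\mathrm{diameter}\cdot L$ |

- **On network connectivity.** Take an expander with $N\asymp dr^\star$ and $b\le d^{2-\varepsilon}$. Its spectral gap is constant, yet it needs order $\log m\cdot\log d$ rounds. This is the count obtained by using $\log m$ gossip steps in each of $\log d$ iterations, as the connectivity condition of [1] suggests.
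- **On overparametrization.** Exchanging $d\times r$ factors corresponds to $b\approx dr$, up to logarithmic factors, and hence to $L\approx\log(d/r)$. No other encoding of the same size gives a better order of rounds.
- **On total traffic.** For $r^\star=n=1$ and $N\asymp d$, even the complete graph needs order $\log d$ rounds when $b=d^{2-\varepsilon}$. The agents then send order $d^{3-\varepsilon}$ bits, while the whole data set has order $d^3$ entries.
- **On the scope.** The lower bound requires noise, and we do not claim it for the noiseless model of [1]. The dependence on $r^\star$ concerns recovery of the entire range. The upper bound aggregates along a tree and uses knowledge of the graph.

The lower bound comes from a statement about rank-one matrices. Let $Z^\star=xx^\top$ with $x$ uniform on the unit sphere, and let agent $j$ have noise variance $\eta_j^2$. Fix a deterministic protocol, and let

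$$\Pi_{i,t}=\big(M_{j,s}:\ s\le t-\operatorname{dist}(i,j)\big)$$

collect the messages that can influence $M_{i,t}$, including $M_{i,t}$ itself. For $\eta>0$, define

$$H_i(t)=1+\frac bd+\sup_{\eta_1,\dots,\eta_m\ge\eta}I(x;\Pi_{i,t}).$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, if $n_j\le c_0d$ for all $j$, then for every $b$, every agent $i$ and every $t\ge1$,*

$$H_i(t)\le1+\frac bd+C\sum_{j:\ \operatorname{dist}(i,j)<t}\frac{n_j}{\eta^2d}\,H_j\big(t-\operatorname{dist}(i,j)\big).\tag{2}$$

### 3.1 Sketch of the proof

The information in a transcript is bounded by its Fisher information, which is a sum over agents. The term of one agent measures how well the transcript predicts a product $Ax$, where $A$ is a combination of that agent's sensing matrices.

With $b$ bits, the agent can describe the action of $A$ on about $b/d$ directions. Unless it knows where $x$ lies, these directions carry a fraction of order $b/d^2$ of $\|x\|^2$. Lemma 1 shows that the agent's own data do not identify better directions, so any improvement must be paid for with information received from others. Lemma 2 extends this accounting to arbitrary messages.

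## A Preliminaries: On the Local Posterior and its Consequences

This section concerns a single agent with noiseless data. The proofs are in Appendix E.

Let $x$ be uniform on the unit sphere, and let $A_1,\dots,A_n$ be independent standard Gaussian symmetric matrices, independent of $x$. Put $y_k=x^\top A_kx$ and $D=(A_k,y_k)_{k\le n}$. Write $\mu$ for the law of $(D,x)$, $\pi_D$ for the law of $x$ given $D$, and $A(z)=\sum_kz_kA_k$.

**Lemma 1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ such that the following holds for $1\le n\le c_0d$. There are an event $\mathcal G$ determined by $D$ and a function $\Lambda(D)\ge0$ with*

$$\mathbb P(\mathcal G^c)\le Ce^{-cd},\qquad\mathbb E[\mathbf 1_{\mathcal G}\Lambda]\le C.$$

*On $\mathcal G$, we have $\|A(t)\|\le C_0\sqrt d\,\|t\|$ for all $t\in\mathbb R^n$, and every subspace $V$ satisfies*

$$\int e^{d\|P_Vx\|^2/8}\,\pi_D(dx)\le2^{(\dim V)/2}e^{\Lambda}.\tag{3}$$

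Fix a unit vector $a\in\mathbb R^n$ and set

$$h=(I-xx^\top)A(a)x.$$

Then $2\|h\|^2\sim\chi^2_{d-1}$.

For a fixed subspace $V$ with $\dim V\le d-3$, write $P^\perp=I-P_V$. Let $Q=[q_1,q_2]$ be the Gram–Schmidt orthonormalization of $[P^\perp x,P^\perp h]$, which exists $\mu$-almost surely. Let $J$ consist of $P_Vx$, $P_Vh$ and the Gram matrix of $[P^\perp x,P^\perp h]$.

**Lemma 2.** *Let $\nu$ be a probability measure with bounded density with respect to $\mu$. If $\|\mathbb E_\nu[QQ^\top\mid D]\|\le\lambda$ holds $\nu$-almost surely, then*

$$\mathbb E_\nu\mathrm{KL}(\nu_{Q\mid J}\,\|\,\mathrm{unif})\le2\,\mathbb E_\nu\mathrm{KL}(\nu_{x\mid D}\,\|\,\pi_D)+4\lambda\,\mathrm{KL}(\nu_D\,\|\,\mu_D),$$

*where $\mathrm{unif}$ is the uniform law on orthonormal pairs in $V^\perp$.*

**Proposition 1.** *Let $1\le n\le c_0d$. Every finite-valued random variable $\Pi$, jointly distributed with $(D,x)$ in any way, satisfies*

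$$\mathbb E\big\|\mathbb E[h\mid x,\Pi]\big\|^2\le C\Big(1+I(x;\Pi\mid D)+\frac{I(D;\Pi)}d\Big).$$

We use standard Gaussian and random-matrix concentration bounds [19], together with three facts [18, 19].

- **(F1)** For probability measures $\nu,\pi$, we have $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^\varphi$.
- **(F2)** If $q$ is uniform on the unit sphere of $\mathbb R^p$, then $\mathbb Ee^{\langle u,q\rangle}\le e^{\|u\|^2/2p}$, and $\mathbb Ee^{p\langle u,q\rangle^2/4}\le\sqrt2$ for unit $u$. With (F1), the first bound gives $\|\mathbb E_\nu q\|^2\le2\,\mathrm{KL}(\nu\|\mathrm{unif})/p$.
- **(F3)** For $d\ge4$, a smooth positive density $f$ with respect to the uniform law on the unit sphere of $\mathbb R^d$ satisfies $\int f\log f\le d^{-1}\int f\|\nabla\log f\|^2$.

## B Proof of Theorem 2

The proof has three steps.

- **Step 1 (splitting over agents):** we bound $I(x;\Pi_{i,t})$ by a sum with one term per agent.
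- **Step 2 (conditioning on one agent):** we bound the two information quantities in Proposition 1.
- **Step 3 (bounding each term):** we apply Proposition 1 conditionally on the noise.

Fix noise levels $\eta_j\ge\eta$. Let $D_j$ be the noiseless data of agent $j$ and $\zeta_j$ its noise vector.

### B.1 Step 1: Splitting over agents

Call a set of messages *closed* if, along with $M_{j,s}$, it contains all messages sent or received by $j$ before round $s$. By the triangle inequality, $\Pi_{i,t}$ is closed.

A closed set takes a given value exactly when each agent, on receiving the strings listed in that value, emits the strings listed for it. This is an intersection of one event per agent. Hence the pairs $(D_j,\zeta_j)$ are independent given $x$ and any closed set.

Put $t_j=t-\operatorname{dist}(i,j)$. If $t_j\ge1$, then $\Pi_{i,t}$ contains $\Pi_{j,t_j}$, and both impose the same event on agent $j$. If $t_j\le0$, no event is imposed on agent $j$.

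The spherical gradient in $x$ of the log-likelihood of agent $j$'s observations is

$$S_j=\frac2{\eta_j^2}(I-xx^\top)\sum_k\zeta_{jk}A_{jk}x.$$

Differentiation under the integral shows that the log-likelihood of $\Pi_{i,t}$ has gradient $\sum_j\bar S_j$, where $\bar S_j=\mathbb E[S_j\mid x,\Pi_{i,t}]$. For $j\ne k$, conditional independence gives

$$\mathbb E\langle\bar S_j,\bar S_k\rangle=\mathbb E\langle S_j,S_k\rangle=0,$$

because the $S_j$ are independent and centered given $x$. Apply (F3) to the posterior density of $x$ and average:

$$I(x;\Pi_{i,t})\le\frac1d\sum_{j:\,t_j\ge1}\mathbb E\big\|\mathbb E[S_j\mid x,\Pi_{j,t_j}]\big\|^2.\tag{4}$$

### B.2 Step 2: Conditioning on one agent

Fix $j$ with $t_j\ge1$ and $n_j\ge1$. Abbreviate $\Pi=\Pi_{j,t_j}$, $D=D_j$, $\zeta=\zeta_j$ and $n=n_j$. Order the messages of $\Pi$ by round, so that every prefix is closed.

A message $M$ of another agent is independent of $(D,\zeta)$ given $x$ and the preceding messages. Thus

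$$I(x;M\mid\text{past},D,\zeta)\le I(x,D,\zeta;M\mid\text{past})=I(x;M\mid\text{past}).$$

A message of agent $j$ is determined by $(D,\zeta)$ and the past, and these messages have at most $b$ bits in total. The chain rule therefore yields

$$I(x;\Pi\mid D,\zeta)\le I(x;\Pi),\qquad I(D;\Pi\mid\zeta)\le I(x,D,\zeta;\Pi)\le I(x;\Pi)+b.\tag{5}$$

### B.3 Step 3: Bounding each term

Given $\zeta$, the pair $(D,x)$ has law $\mu$. Moreover $S_j=2\eta_j^{-2}\|\zeta\|\,h$, where $h$ is defined with $a=\zeta/\|\zeta\|$. Set

$$\Theta(\zeta)=\mathbb E\Big[\big\|\mathbb E[h\mid x,\Pi,\zeta]\big\|^2\,\Big|\,\zeta\Big].$$

This function does not depend on $\eta_j$.

Let a tilde denote the model in which $\eta_j^2$ is replaced by $(1+1/n)\eta_j^2$. With $u=\|\zeta\|^2/\eta_j^2$, the two noise densities $p,\tilde p$ satisfy

$$u\,\frac{p(\zeta)}{\tilde p(\zeta)}=(1+1/n)^{n/2}\,u\,e^{-u/(2n+2)}\le3n.$$

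We use Jensen's inequality, this bound, and then Proposition 1 and (5) in the tilde model:

$$\mathbb E\big\|\mathbb E[S_j\mid x,\Pi]\big\|^2\le\frac4{\eta_j^2}\mathbb E[u\,\Theta]\le\frac{12n}{\eta^2}\tilde{\mathbb E}\Theta\le\frac{Cn}{\eta^2}\Big(1+\frac bd+\tilde I(x;\Pi)\Big).$$

The tilde model is included in the supremum defining $H_j$. Hence the right side is at most $Cn\eta^{-2}H_j(t_j)$. Substituting in (4) and taking the supremum over noise levels proves (2). ∎

## C Proof of Theorem 1

### C.1 The lower bound

Suppose a protocol succeeds at $o$ after $T$ rounds.

**Step 1: Reduction to rank one.** Put $d'=d-r^\star+1$. The range of $b$ implies $d'\ge d/2$. Take $Z^\star=\operatorname{diag}(xx^\top,I_{r^\star-1})$, with $x$ uniform on the unit sphere of $\mathbb R^{d'}$.

Agents holding measurements of $xx^\top$ with $\eta^2=\sigma^2r^\star$ can simulate this instance. They complete each sensing matrix with fresh Gaussian entries and add the trace of the new diagonal block to the observation. By averaging, fix all auxiliary randomness so that the success probability remains at least $2/3$.

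Let $\hat x$ be the point of a fixed $1/20$-net of the sphere for which $\hat x\hat x^\top$ is closest, in operator norm, to the upper-left block of $\widehat P$. On success, $\|\hat x\hat x^\top-xx^\top\|\le0.55$, so $\langle\hat x,x\rangle^2\ge1/2$. Let $o$ send $\hat x$ in round $T+1$, using $Cd$ additional bits. By (F1) and (F2),

$$H_o(T+1)\ge I(x;\hat x)\ge cd.\tag{6}$$

**Step 2: Solving the delay inequality.** Put $a_j=n_j/(\theta_-dr^\star)\le1$ and $a(v,\ell)=N(v,\ell)/(\theta_-dr^\star)$. If the constant in $\theta_-$ is small, Theorem 2 in dimension $d'$ gives

$$H_i(t)\le\beta+\frac1{4e}\sum_{j:\ \operatorname{dist}(i,j)<t}a_jH_j\big(t-\operatorname{dist}(i,j)\big),\qquad\beta=Cb/d.\tag{7}$$

Let $\gamma$ be the maximum of $\ell^{-1}\log a(v,\ell)$ over $v\in\mathcal B(o,T)$ and $1\le\ell\le T$ with $a(v,\ell)\ge e$. Set $\gamma=0$ if there is no such pair.

For $i\in\mathcal B(o,T)$ and $0\le\ell\le T$, we then have $a(i,\ell)\le e^{1+\gamma\ell}$. For $u\in(0,1)$, the agents $j\in\mathcal B(i,T)$ with $e^{-2\gamma\operatorname{dist}(i,j)}>u$ form a ball whose radius satisfies $e^{\gamma\ell}\le u^{-1/2}$. Therefore

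$$\sum_{j\in\mathcal B(i,T)}a_je^{-2\gamma\operatorname{dist}(i,j)}\le\int_0^1e\,u^{-1/2}\,du=2e.$$

Let $H^*$ be the maximum of $e^{-2\gamma t}H_i(t)$ over pairs with $t\ge1$ and $t+\operatorname{dist}(o,i)\le T+1$. It is finite because transcripts are finite. This set of pairs is closed under the recursion (7), so $H^*\le\beta+H^*/2$. Hence

$$H_o(T+1)\le2\beta e^{2\gamma(T+1)}.$$

Together with (6), this gives $2\gamma(T+1)\ge L-C\ge L/2$, since $L\ge\log\log d$. Thus $\gamma>0$, which forces $T\ge1$, and $L/\gamma\le8T$. The pair $(v,\ell)$ attaining $\gamma$ shows that

$$\tau_o(\theta_-)\le T+T+8T.$$

### C.2 The upper bound

Take $(v,\ell)$ attaining $\tau_o(\theta_+)$. Use $N'=\min\{N(v,\ell),d^3\}$ measurements from the ball, and let $\widehat Z=\frac1{N'}\sum y_{ik}A_{ik}$.

The components of the $A_{ik}$ orthogonal to $Z^\star$ are independent of the observations. Conditioning on the observations, and treating the component along $Z^\star$ by Chebyshev's inequality, we obtain with probability at least $0.95$

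$$\|\widehat Z-Z^\star\|\le C(\kappa+\sigma)\sqrt{\frac{dr^\star}{N'}}\le\delta:=\frac1{100}\sqrt{\frac{\theta_+dr^\star}{N'}},$$

for large $\theta_+$. Then $\widehat Z$ has $r^\star$ eigenvalues in $[1/2,\kappa+1]$, and the others have modulus at most $\delta$. The projector $P_1$ onto its leading eigenspace is within $2\delta$ of $P^\star$.

For a constant $C_1=C_1(\sigma,\kappa)$ specified below, set

$$r=\Big\lfloor\frac b{C_1d\log^2d}\Big\rfloor,\qquad R=2+\Big\lceil\frac{\log(d/r)}{\log\big(N'/(\theta_+dr^\star)\big)}\Big\rceil .$$

For large $\theta_+$, we have $100r^\star\le r\le d$ and $R\le3+\log d$.

Draw a shared standard Gaussian matrix $U^0\in\mathbb R^{d\times r}$ and compute $U^{s+1}=\widehat ZU^s$ for $s<R$. Each product takes $2\ell$ rounds: $U^s$ travels down a breadth-first tree rooted at $v$, and partial sums travel back. Finally, send $U^R$ to $o$ along a shortest path.

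With probability at least $0.95$,

$$\sigma_{r^\star}(P_1U^R)\ge2^{-R}\sqrt r/2,\qquad\|(I-P_1)U^R\|\le3\delta^R\sqrt d,$$

where $\sigma_{r^\star}$ is the $r^\star$-th singular value. The ratio of the second bound to the first is at most $6/2500$. By Wedin's perturbation bound, the projector onto the leading $r^\star$ left singular vectors of $U^R$ is within $1/4$ of $P^\star$. This remains true after an additive error of norm $2^{-R}/1000$ in $U^R$.

With probability at least $0.95$, all partial sums are bounded by a power of $d$ depending only on $\sigma,\kappa$. Round each agent's contribution to a sufficiently fine grid of inverse-polynomial mesh, and add the rounded values exactly. There are at most $d^3$ contributions per product, and errors grow by at most $(\kappa+1)^R$. Thus $O(\log d)$ bits per entry achieve the required accuracy. Each agent sends at most $2R+1$ matrices, hence at most $C_1dr\log^2d\le b$ bits for a suitable $C_1$.

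Finally, $\log(d/r)\le4L$ for large $d$, and $R\le3$ when $N'=d^3$. The number of rounds is therefore at most $\operatorname{dist}(o,v)+2\ell R\le8\tau_o(\theta_+)$. ∎

## D Proof of Corollary 1

The hypotheses give $\log\big(N/(\theta_\pm dr^\star)\big)\asymp\log(m/m_0)$. For the complete graph and the star, use $\ell\ge1$ in the lower bound and $\ell=2$ in the upper bound.

On the torus, $|\mathcal B(v,\ell)|\asymp\min\{m,\ell^q\}$. Since $u/\log u\ge e$ for $u>1$, every admissible ball costs at least a multiple of $m_0^{1/q}L$. A radius of order $m_0^{1/q}$ attains this.

On an expander, $\min\{m,e^{c\ell}\}\le|\mathcal B(v,\ell)|\le e^{C\ell}$, with constants depending on the degree and expansion. For an admissible ball, put $s=\log\big(|\mathcal B(v,\ell)|/(\theta_-m_0)\big)$. Then $s\lesssim\log(m/m_0)$ and $\ell\gtrsim s+\log m_0$, which gives the lower bound. For the upper bound, take the smallest ball around $o$ with at least $\min\{m,e\theta_+m_0^2\}$ agents.

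On a vertex-transitive graph, a longest shortest path carries the centers of at least $\mathrm{diameter}/(2\ell+1)$ disjoint balls of radius $\ell$, all of the same size. When $N\le Kdr^\star$, every admissible radius is therefore at least a constant times the diameter. Taking $\ell$ equal to the diameter gives the upper bound. ∎

## E Proofs of the Intermediate Results

### E.1 Proof of Lemma 1

We choose a small absolute constant $c_1$, and then $c_0\ll c_1^2$. The constants $c,C$ in (9) and (11) depend on neither.

For $z\in\mathbb C^n$, put $E(z)=2A(z)/d$. Let $\mathcal G$ be the event that $\|y\|^2\le2c_0d$ and, for all $(s,t)\in\mathbb R\times\mathbb R^n$,

$$\|A(t)\|\le C_0\sqrt d\,\|t\|,\qquad\|sI+E(t)\|_F^2\ge\tfrac12\big(ds^2+\|t\|^2\big).\tag{8}$$

The vector $y$ is standard Gaussian. The first bound in (8) follows from a net argument. For the second, Gaussian singular-value bounds give $\|E(t)\|_F^2\ge\|t\|^2$, and concentration of the traces gives $|\operatorname{tr}E(t)|\le2\|t\|$. Thus $\mathbb P(\mathcal G^c)\le Ce^{-cd}$. On $\mathcal G$, we have $\|E(y)\|\le C\sqrt{c_0}\le1/2$.

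**Step 1: A bound uniform in $V$.** Write

$$z=y+\mathrm it,\qquad M=(1-\mathrm is)I-E(z),\qquad u^2=s^2+\|t\|^2/d.$$

On $\mathcal G$, the Hermitian part $P=I-E(y)$ of $M$ lies between $I/2$ and $3I/2$, so $\|M^{-1}\|\le2$.

By (8), the matrix $K=sI+E(t)$ has norm at most $Cu$ and squared Frobenius norm at least $du^2/2$. It therefore has at least $cd$ singular values above $cu$. Since

$$|\det M|=\det P\cdot\det\big(I+(P^{-1/2}KP^{-1/2})^2\big)^{1/2},$$

we obtain

$$|\det M|^{-1/2}\le e^{C\sqrt{c_0}\,d}(1+cu^2)^{-cd}.\tag{9}$$

This is integrable in $(s,t)$ when $c_0$ is small.

Fix the $A_k$ and let $g\sim\mathcal N(0,I_d)$. Weight the law of $g$ by $e^{\|P_Vg\|^2/8}$ and push it forward under

$$g\mapsto\big((g^\top A_kg/d)_{k\le n},\ \|g\|^2/2\big).$$

The Laplace transform of the resulting measure at $(z,\mathrm is)$ is $\det(M-P_V/4)^{-1/2}$. The matrix $M^{-1}P_V/4$ has rank at most $\dim V$ and norm at most $1/2$. Hence

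$$|\det(M-P_V/4)|\ge2^{-\dim V}|\det M|.$$

By Fourier inversion, the measure has a continuous density $p_V$. Inverting after an exponential tilt by $y$ gives

$$p_V(y,d/2)\le2^{(\dim V)/2}\,\bar p,\qquad\bar p:=\frac{e^{-\|y\|^2}}{(2\pi)^{n+1}}\int|\det M|^{-1/2}\,ds\,dt.$$

Given $\|g\|^2=d$, the vector $g/\sqrt d$ is uniform on the sphere. Evaluation at this radius is legitimate because both the densities and the conditional laws are continuous in the radius. Thus the left side of (3) equals $p_V(y,d/2)/p_{\{0\}}(y,d/2)$ almost surely.

This proves (3) with $\Lambda=\log\big(\bar p/p_{\{0\}}(y,d/2)\big)\ge0$. The bound holds simultaneously for a countable dense family of subspaces, and then for all subspaces by continuity. We remove the exceptional null set from $\mathcal G$.

The density of $\|g\|^2/2$ at $d/2$ is at least $c/\sqrt d$. Consequently,

$$\mathbb E[\mathbf 1_{\mathcal G}e^\Lambda]\le C\sqrt d\int\mathbb E_A[\mathbf 1_{\mathcal G}\,\bar p]\,dy.\tag{10}$$

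On the right, $y$ is an integration variable and the $A_k$ have their unconditional law. It remains to bound this integral by $C/\sqrt d$.

**Step 2: The region $u^2>c_1$.** Use (9), substitute $t=\sqrt d\,t'$, and split the exponent $cd$ into two halves. The formula

$$\int_{\mathbb R^k}(1+\|v\|^2)^{-p}\,dv=\pi^{k/2}\,\Gamma(p-k/2)/\Gamma(p)$$

shows that this region contributes at most $C^{n+1}e^{C\sqrt{c_0}d-cc_1d}$. This is exponentially small because $c_0\ll c_1^2$.

**Step 3: The region $u^2\le c_1$.** Here $\|z\|^2\le2c_1d$. Put $w=\sum_kz_k^2$. We claim that

$$\mathbb E_A\big[\mathbf 1_{\mathcal G}|\det M|^{-1/2}\big]\le C\exp\Big(\frac{\operatorname{Re}w}2+\frac{C|w|^2}d-\frac{ds^2}{16}\Big).\tag{11}$$

Let $\varphi=-\frac12\log|\det M|$. On the convex set $\{\|E(y)\|\le1/2\}$, its gradient with respect to $(A_k)$ has squared norm at most $4\|z\|^2/d\le1$. Extend it from this set to a $1$-Lipschitz function $\tilde\varphi$. Gaussian concentration gives

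$$\mathbb Ee^{\tilde\varphi}\le C\exp\big(\mathbb E[\tilde\varphi\mid\mathcal K]\big)$$

for any event $\mathcal K$ of probability at least $1/2$, possibly defined on an enlarged probability space.

Choose $\vartheta$ with $w=e^{2\mathrm i\vartheta}|w|$, and write $z=e^{\mathrm i\vartheta}(z'+\mathrm iz'')$ with $z',z''$ real. Then $z'\perp z''$ and $\|z'\|^2-\|z''\|^2=|w|$. We may therefore realize

$$A(z)=e^{\mathrm i\vartheta}\Big(\|z''\|(G_1+\mathrm iG_2)+\sqrt{|w|}\,G_3\Big),$$

where $G_1,G_2,G_3$ are independent standard Gaussian symmetric matrices. Take

$$\mathcal K=\{\|G_1+\mathrm iG_2\|\le4\sqrt d,\ \|G_3\|\le2\sqrt d\}.$$

This event has probability at least $1-Ce^{-cd}$. On it, $\|E(z)\|\le12\|z\|/\sqrt d\le1/2$, so $\tilde\varphi=\varphi$.

Given $\mathcal K$, the law of $G_1+\mathrm iG_2$ is invariant under multiplication by a complex number of modulus one. The function $\varphi$ is harmonic in this multiplier on the closed unit disc. By the mean-value property, we may replace $G_1+\mathrm iG_2$ by zero when computing $\mathbb E[\varphi\mid\mathcal K]$.

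We may also average over the sign of $G_3$. If $g_1,\dots,g_d$ are its eigenvalues, then

$$\mathbb E[\varphi\mid\mathcal K]=-\frac14\,\mathbb E\Big[\sum_l\log\Big|(1-\mathrm is)^2-\frac{4wg_l^2}{d^2}\Big|\ \Big|\ \mathcal K\Big].$$

Expand the logarithm, using $g_l^2\le4d$, $|w|\le2c_1d$ and $\mathbb E[\operatorname{tr}G_3^2\mid\mathcal K]=d^2/2+O(d)$. This gives

$$\mathbb E[\varphi\mid\mathcal K]\le-\frac d4\log(1+s^2)+\frac12\operatorname{Re}\frac w{(1-\mathrm is)^2}+\frac{C|w|^2}d+C.$$

Now $\log(1+s^2)\ge s^2/2$, $|(1-\mathrm is)^{-2}-1|\le3|s|$, and $\frac32|w||s|\le ds^2/16+9|w|^2/d$. These bounds prove (11).

Since $\operatorname{Re}w=\|y\|^2-\|t\|^2$, the region contributes at most

$$\frac C{\sqrt d}\,\mathbb E\Big[e^{C|w|^2/d}\,\mathbf 1_{\{|w|\le2c_1d\}}\Big],$$

where $y,t$ are now independent standard Gaussian vectors. The variable $w$ is a sum of $n$ independent centered subexponential variables. Bernstein's inequality gives

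$$\mathbb P(|w|>v)\le4e^{-c\min\{v^2/n,\ v\}}.$$

For $v\le2c_1d$, we have $v^2/d\le\min\{c_0v^2/n,\ 2c_1v\}$. The expectation is therefore bounded when $c_0,c_1$ are small. By (10), $\mathbb E[\mathbf 1_{\mathcal G}\Lambda]\le\mathbb E[\mathbf 1_{\mathcal G}e^\Lambda]\le C$. ∎

### E.2 Proof of Lemma 2

The group $SO(V^\perp)$ acts by $x\mapsto Ox$ and $A_k\mapsto OA_kO^\top$, leaving $y$ fixed. This action preserves $\mu$ and $J$, and sends $Q$ to $OQ$.

Let $O_t$ be an independent Brownian motion on the group, whose generator is the Laplacian of the Frobenius metric. Let $\nu_t$ be the law obtained by applying $O_t$ to a sample from $\nu$. Set

$$f_t=\frac{d\nu_t}{d\mu},\qquad u_t=\mathbb E_\mu[f_t\mid D],\qquad v_t=\mathbb E_\mu[f_t\mid Q,J].$$

Both conditional expectations commute with the action, so all three functions solve the heat equation along orbits. For $t>0$, each is smooth and positive on every orbit where it does not vanish identically.

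Gradients along the action are skew-symmetric matrices on $V^\perp$. Write $K=\nabla\log f_t$ and $K_1=\nabla\log u_t$. Then

$$K_1=\mathbb E_{\nu_t}[K\mid D],\qquad\nabla\log v_t=\mathbb E_{\nu_t}[K\mid Q,J].$$

With $\operatorname{Ent}f=\mathbb E_\mu[f\log f]$, integration by parts gives

$$-\partial_t\operatorname{Ent}u_t=\mathbb E_{\nu_t}\|K_1\|_F^2,\qquad-\partial_t(\operatorname{Ent}f_t-\operatorname{Ent}u_t)=\mathbb E_{\nu_t}\|K-K_1\|_F^2.$$

The derivative of $v_t$ vanishes along rotations fixing $Q$. The orthogonal projection onto the complementary directions is

$$\mathcal T_QK=K-(P^\perp-QQ^\top)K(P^\perp-QQ^\top),$$

and it satisfies $\|\mathcal T_QK\|_F^2\le2\|KQ\|_F^2$. Hence $\nabla\log v_t=\mathbb E_{\nu_t}[\mathcal T_QK\mid Q,J]$. Jensen's inequality gives

$$-\partial_t\operatorname{Ent}v_t=\mathbb E_{\nu_t}\|\nabla\log v_t\|_F^2\le2\,\mathbb E_{\nu_t}\|K-K_1\|_F^2+4\,\mathbb E_{\nu_t}\|K_1Q\|_F^2.$$

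The matrix $\mathbb E_{\nu_t}[QQ^\top\mid D]$ is an average of orthogonal conjugates of matrices of norm at most $\lambda$. Since $K_1$ depends only on $D$, the last term is at most $4\lambda\,\mathbb E_{\nu_t}\|K_1\|_F^2$.

Integrate over $t\in(0,\infty)$. The entropies converge at both ends because the densities are bounded. Discarding nonnegative terminal values on the right, we get

$$\operatorname{Ent}v_0-\operatorname{Ent}v_\infty\le2(\operatorname{Ent}f_0-\operatorname{Ent}u_0)+4\lambda\operatorname{Ent}u_0.$$

The group acts transitively on orthonormal pairs in $V^\perp$. Thus $\mu_{Q\mid J}$ is uniform and $v_\infty=\mathbb E_\mu[f_0\mid J]$. The chain rule for relative entropy turns the last display into the claim. ∎

### E.3 Proof of Proposition 1

Write $\Gamma=1+I(x;\Pi\mid D)+I(D;\Pi)/d$. Let $\alpha(D,\Pi)$ be the divergence from $\pi_D$ of the law of $x$ given $(D,\Pi)$, so that $\mathbb E\alpha=I(x;\Pi\mid D)$.

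**Step 1: Removing the directions of large variance.** On $\mathcal G$, put

$$B=\frac{A(a)}{C_0\sqrt d},\qquad Y=[x,Bx],\qquad\Sigma=\mathbb E[YY^\top\mid D,\Pi].$$

Then $\|B\|\le1$ and $\operatorname{tr}\Sigma\le2$.

Fix an ordered $1/4$-net of the sphere with at most $9^d$ points, and start from $V=\{0\}$. While $\|P^\perp\Sigma P^\perp\|>64/d$, add to $V$ the first net vector $v$ with $v^\top P^\perp\Sigma P^\perp v\ge32/d$. Each addition raises $\operatorname{tr}(P_V\Sigma)$ by at least $32/d$. The process stops after $k\le d/16$ additions, with

$$\|P^\perp\Sigma P^\perp\|\le64/d,\qquad32k\le d\operatorname{tr}(P_V\Sigma).\tag{12}$$

Off $\mathcal G$, set $V=\{0\}$ and $k=0$.

The subspace $V'=V+BV$ has dimension at most $2k$ and satisfies $\|P_VY\|_F^2\le2\|P_{V'}x\|^2$. Applying (F1) and (3) to $V'$ gives

$$d\operatorname{tr}(P_V\Sigma)\le16(\alpha+\Lambda+k).$$

Together with (12), this yields $k\le\alpha+\Lambda$ on $\mathcal G$. Hence

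$$\mathbb Ek+d\,\mathbb E\big[\mathbf 1_{\mathcal G}\|P_VY\|_F^2\big]\le C\Gamma.\tag{13}$$

**Step 2: Applying Lemma 2.** Put $\varepsilon=1/(16C_0^2)$ and define

$$\mathcal E_0=\mathcal G\cap\{\|h\|^2\ge d/4\}\cap\{\|P_VY\|_F^2\le\varepsilon\},\qquad\mathcal E=\mathcal E_0\cap\{\mathbb P(\mathcal E_0\mid D,\Pi)\ge1/2\}.$$

By (13) and the $\chi^2$ tails of $h$,

$$\mathbb P(\mathcal E^c)\le2\,\mathbb P(\mathcal E_0^c)\le C\Gamma/d,\qquad\mathbb E\big[\mathbf 1_{\mathcal E^c}\|h\|^2\big]\le d\,\mathbb P(\mathcal E^c)+C\le C\Gamma.\tag{14}$$

Let $\Pi'$ consist of $\Pi$, the list of chosen net vectors, and $\mathbf 1_{\mathcal E}$. The list is a function of $(D,\Pi)$ and has entropy at most $C(1+d\,\mathbb Ek)$. Therefore

$$I(x;\Pi'\mid D)\le C\Gamma,\qquad I(D;\Pi')\le Cd\,\Gamma.\tag{15}$$

Define $Q$ and $J$ using the subspace $V$ recorded in $\Pi'$. On $\mathcal E$, the matrix $Y^\top Y$ has trace at most $2$ and determinant $\|h\|^2/(C_0^2d)\ge4\varepsilon$. Hence $Y^\top Y\succeq2\varepsilon I$ and $Y^\top P^\perp Y\succeq\varepsilon I$. Since $Q$ and $P^\perp Y$ have the same range,

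$$QQ^\top\preceq\varepsilon^{-1}P^\perp YY^\top P^\perp.$$

Fix a value of $\Pi'$ with $\mathbf 1_{\mathcal E}=1$, and let $\nu$ be the corresponding conditional law of $(D,x)$. Its density is bounded because $\Pi'$ is finite-valued. Given $(D,\Pi)$, conditioning on $\mathcal E$ increases expectations of positive semidefinite matrices by at most a factor of two. Thus (12) gives

$$\|\mathbb E_\nu[QQ^\top\mid D]\|\le128/(\varepsilon d).$$

Apply Lemma 2, average over these values of $\Pi'$, and use (15):

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}\big(\mathrm{law}(Q\mid J,\Pi')\,\|\,\mathrm{unif}\big)\big]\le C\Gamma.$$

Under the uniform law, $q_2$ given $q_1$ is uniform on the unit sphere of a space of dimension $d-k-1\ge d/2$. The chain rule and (F2) therefore give

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big\|\mathbb E[q_2\mid q_1,J,\Pi']\big\|^2\Big]\le C\Gamma/d.\tag{16}$$

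**Step 3: Bounding the conditional mean.** The pair $(x,\Pi)$ is a function of $(q_1,J,\Pi')$. By Jensen's inequality, it suffices to bound the conditional mean of $h$ given the latter. The contribution of $\mathcal E^c$ is covered by (14).

On $\mathcal E$, write

$$h=P_Vh+\langle h,q_1\rangle q_1+\langle h,q_2\rangle q_2.$$

The vector $P_Vh$ and both coefficients are functions of $J$. Since $h\perp x$ and $\|P_Vx\|^2\le1/2$, we have $|\langle h,q_1\rangle|\le\|P_Vh\|$. Also,

$$\|P_Vh\|^2\le2C_0^2d\,\|P_VY\|_F^2,\qquad\langle h,q_2\rangle^2\le C_0^2d.$$

The first two terms therefore contribute at most $C\Gamma$ by (13). The last contributes at most $C\Gamma$ by (16). ∎
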